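# A sharp semicontinuity condition for resolvents of mixed equilibrium problems in a Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Viscosity methods for a mixed equilibrium problem use the resolvent of a sum $F_1+F_2$ of monotone bifunctions. We determine which $F_2$ can be used, within the class of upper hemicontinuous bifunctions that vanish on the diagonal, are convex in the second variable and satisfy a slightly strengthened monotonicity inequality. The resolvent exists on every closed convex subset, for every $F_1$ satisfying the standard assumptions there, if and only if $F_2$ satisfies a condition (L). For each norm convergent sequence, (L) asks for lower semicontinuity at just one point of an associated compact set. Whenever (L) fails, we construct a counterexample. As a consequence, the known resolvent lemma remains true with norm upper semicontinuity in place of weak upper semicontinuity, and without its coercivity hypothesis. We also give two bifunctions that have resolvents on all closed convex subsets while their sum does not.

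**Keywords:** mixed equilibrium problem; resolvent; monotone bifunction; semicontinuity; split feasibility problem

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H$ and $H_2$, and let $A:H\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$

For a bifunction $F:C\times C\to\mathbb R$ and a convex set $D\subset C$, put
$$\operatorname{EP}(F,D)=\{x\in D:F(x,y)\ge0,\ \forall y\in D\}.$$
The mixed equilibrium problem has the solution set $\operatorname{MEP}(F_1,F_2)=\operatorname{EP}(F_1+F_2,C)$. The resolvent of $F$ on $D$ is
$$T_rx=\Big\{z\in D:F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\ \forall y\in D\Big\}. \tag{1.1}$$
We say that $F$ *has resolvents on $D$* if $T_rx\ne\emptyset$ for all $x\in H$ and $r>0$. For closed $D$ this holds [2, 3] under the standard assumptions:

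- (A1) $F(x,x)=0$;
- (A2) $F$ is monotone, that is, $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Deng, Chen and Dong [4] proposed viscosity methods for finding a point of $\Gamma\cap\operatorname{MEP}(F_1,F_2)$. All of them rest on a lemma [4, Lemma 2.8] that provides the resolvent of $F_1+F_2$. We read that lemma with the variables in their customary order. It assumes that $F_1$ satisfies (A1)–(A4) and that a coercivity condition (H) holds. The summand $F_2$ satisfies (A1) and (A2), is convex in the second variable and is upper semicontinuous in the first. No lower semicontinuity of $F_2$ is required.

The closest earlier results are the sum theorem of Blum and Oettli [2] and the lemma of Cianciaruso *et al.* [5], from which [4] quotes. On a general closed convex set, those results need upper semicontinuity in the *weak* topology. The statement in [4] omits the word "weak", so it does not follow from them. Other sufficient conditions for solvability are given in [6, 7]. Maximal monotonicity of bifunctions and of their sums is studied in [8, 9], and sums of two bifunctions satisfying (A1)–(A4) are studied in [10]. We know of no earlier condition on a summand that is both necessary and sufficient.

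This paper gives such a condition. We work in a class $\mathcal M(C)$ that contains both kinds of summands (Definition 2.2). The condition is the following.

> **(L)** Every sequence in $C$ that converges in norm, say to $y$, has a subsequence whose closed convex hull $K$ has this property: for some $p\in\frac12(y+K)$, the restriction of $F(p,\cdot)$ to $K$ is lower semicontinuous at $p$.

Every finite sum of members of $\mathcal M(C)$ satisfying (L) has resolvents (Theorem 3.6). If $F_2\in\mathcal M(C)$ violates (L), then on some compact convex subset there is an $F_1$ satisfying (A1)–(A4) for which the mixed problem has no solution and the resolvent is not everywhere defined (Proposition 3.2). Hence, within $\mathcal M(C)$, (L) is the weakest hypothesis on $F_2$ that passes to closed convex subsets and makes the lemma true for every $F_1$ (Theorem 3.7). In particular, the norm version of the lemma is true, even without (H) (Corollary 3.8).

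The form used in our counterexamples is a version of the tail operator on $\ell^1$ [11], whose skew part is a multiple of Gossez's operator [12]. Triangular sums also occur in Yang's nonmaximal sums of operators in nonreflexive spaces [13]. The use of Baire's theorem in Lemma 2.7 follows the local boundedness argument of [14], and Lemma 3.1 is an easy case of the selection theorem of [15].

## 2 Preliminaries

All convex subsets of $C$ on which a problem is posed are nonempty. Unless stated otherwise, topological terms refer to the norm of $H$.

**Definition 2.1** A sequence $\{x_n\}$ in $C$ *converges intrinsically* to $x\in C$ if
$$x_n-x=t_n(u_n-v_n),$$
where $t_n\to0$ and $\{u_n\}$, $\{v_n\}$ are bounded sequences in $C$.

Intrinsic convergence implies norm convergence. Suppose that $C$ is bounded. Then $C-C$ is bounded, closed, convex and symmetric, so its Minkowski functional $|\cdot|_C$ is a complete norm on its span. The *intrinsic metric* $|x-y|_C$ makes $C$ a complete metric space of diameter at most $1$, and it describes intrinsic convergence. By Mazur's theorem, the closed convex hull of a totally bounded set, all taken in this metric, is compact.

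**Definition 2.2** The class $\mathcal M(C)$ consists of the bifunctions $F:C\times C\to\mathbb R$ that satisfy (A1) and (A3), are convex in the second variable, and satisfy
$$\limsup_{n\to\infty}F(x_n,y)+F(y,x)\le0 \tag{2.1}$$
whenever $x,y\in C$ and $x_n\to x$ intrinsically.

For constant sequences, (2.1) is (A2). The class $\mathcal M(C)$ is a convex cone. Membership in it and condition (L) are both preserved by restriction to closed convex subsets.

**Remark 2.3** Let $F$ be monotone and let $x_n\to x$ in norm. If $F(y,\cdot)$ is lower semicontinuous, then (2.1) follows from $F(x_n,y)\le-F(y,x_n)$. If $F(\cdot,y)$ is upper semicontinuous, then it follows from $F(x,y)\le-F(y,x)$. So both kinds of summands in [4] belong to $\mathcal M(C)$ and satisfy (2.1) even for norm convergent sequences. For membership in $\mathcal M(C)$, either kind of semicontinuity is needed only along intrinsically convergent sequences. Clearly, (A4) implies (L).

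Let $F\in\mathcal M(C)$ and $p\in C$. A vector $v$ is *feasible at $p$* if $p+tv\in C$ for some $t>0$. For such $v$, set
$$F'(p;v)=\lim_{t\downarrow0}\frac{F(p,p+tv)}{t}\in[-\infty,\infty).$$
By convexity, $F'(p;\cdot)$ is positively homogeneous and subadditive, with $F'(p;0)=0$. Moreover, $(F+G)'=F'+G'$ and
$$F'(p;q-p)\le F(p,q)\le-F(q,p),\quad\forall p,q\in C. \tag{2.2}$$

**Lemma 2.4** ([16]) *Let $K$ be a compact convex subset of a Hausdorff topological vector space. Let $S(y)\subset K$, $y\in K$, be closed sets such that $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iS(y_i)$ for every finite family in $K$. Then $\bigcap_{y\in K}S(y)\neq\emptyset$.*

The next two lemmas adapt the classical arguments of Minty and Fan.

**Lemma 2.5** *Let $F\in\mathcal M(C)$, let $K\subset C$ be convex and let $x\in K$. If $F'(p;x-p)\le0$ for all $p\in K$, then $x\in\operatorname{EP}(F,K)$.*

*Proof* Let $y\in K$, $t\in(0,1)$ and $p=x+t(y-x)$. Since $(1-t)(x-p)+t(y-p)=0$,
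$$0\le(1-t)F'(p;x-p)+tF'(p;y-p)\le tF(p,y).$$
Divide by $t$ and apply (A3). $\square$

**Lemma 2.6** *Let $F\in\mathcal M(C)$ and let $K\subset C$ be convex. Then $\operatorname{EP}(F,K)\ne\emptyset$ in each of the following cases:*

- (i) *$C$ is bounded and $K$ is compact in the intrinsic metric of $C$;*
- (ii) *$K$ is compact and (2.1) holds in $K$ for norm convergent sequences.*

*Proof* Use the intrinsic metric in case (i) and the norm in case (ii). Let $S(y)$ be the closure of $\{x\in K:F(x,y)\ge0\}$. If $x=\sum_i\lambda_iy_i$ is a convex combination, then $0\le\sum_i\lambda_iF(x,y_i)$, so $x\in S(y_i)$ for some $i$. Lemma 2.4 gives a point $x$ in every $S(y)$. By (2.1), $F(y,x)\le0$ for all $y\in K$. Now use (2.2) and Lemma 2.5. $\square$

**Lemma 2.7** *Let $C$ be bounded and let $F\in\mathcal M(C)$. Then*

- (i) *each $F(p,\cdot)$ is bounded below on $C$;*
- (ii) *there are $u\in C$, $\delta\in(0,1)$ and $M>0$ such that $F\le M$ on $C\times C_0$, where $C_0=(1-\delta)u+\delta C$.*

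*Proof* We use the intrinsic metric. By Baire's theorem, a real lower semicontinuous function on $C$ is bounded above on some ball, and hence on some set of the form $(1-\delta)u+\delta C$.

For $p\in C$, let $g_p$ be the lower semicontinuous hull of $-F(\cdot,p)$. By (2.1),
$$F(p,q)\le g_p(q)\le-F(q,p),\quad\forall q\in C. \tag{2.3}$$
Thus $F(p,\cdot)\le M_p$ on some set $(1-\delta)u+\delta C$ depending on $p$, with $M_p>0$.

Suppose that $F(p,z_j)\le-4^j$ for some points $z_j\in C$, $j\ge1$. Put
$$w=(1-\delta)u+\delta\sum_{j\ge1}2^{-j}z_j.$$
Separating the $j$th term gives $w=\delta2^{-j}z_j+(1-\delta2^{-j})w_j$. Here $w_j$ is a countable convex combination in which $u$ has weight at least $1-\delta$, so $w_j\in(1-\delta)u+\delta C$. Hence $F(p,w)\le-\delta2^j+M_p$ for every $j$, which is impossible. This proves (i).

By (i) and (2.3), the lower semicontinuous function $g=\sup_pg_p$ is finite. It majorizes every $F(p,\cdot)$. Applying the first paragraph to $g$ proves (ii). $\square$

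## 3 Main results

We begin with the construction of counterexamples. For $a,b\in\ell^1$, define
$$\sigma(a)=\sum_na_n,\qquad U(a,b)=\sum_n\Big(\frac{a_n}2+\sum_{m>n}a_m\Big)b_n.$$
Then
$$U(a,b)+U(b,a)=\sigma(a)\sigma(b). \tag{3.1}$$
Let $\Delta=\{a\in\ell^1:a\ge0,\ \sigma(a)\le1\}$, with the compact topology of coordinatewise convergence. The coefficients of $U(a,\cdot)$ tend to zero, so $U(a,\cdot)$ is continuous on $\Delta$.

**Lemma 3.1** *Let $y_n\to y$, and suppose that the vectors $v_n=y_n-y$ span an infinite-dimensional space. After passing to a subsequence, the map $a\mapsto y+\sum_na_nv_n$ is an affine homeomorphism of $\Delta$ onto $K=\overline{\operatorname{conv}}\{y_n\}$.*

*Proof* Choose the subsequence inductively, together with numbers $\gamma_j>0$, so that it is linearly independent and
$$\Big\|\sum_{n\le j}a_nv_n\Big\|\ge\gamma_j\max_{n\le j}|a_n|\quad\text{for all scalars }a_n,\qquad\|v_n\|\le\frac{\gamma_j}{j}\quad\text{for }n>j.$$
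If $a\in\ell^1$ and $\sum_na_nv_n=0$, then $\max_{n\le j}|a_n|\le\|a\|_1/j$ for all $j$, so $a=0$. The map is therefore injective. It is continuous on the compact set $\Delta$ because $v_n\to0$, and its image is $K$. $\square$

If $p,q\in K$ have coordinates $a,b\in\Delta$, put
$$W(p,q)=U(a,b-a). \tag{3.2}$$
By (3.1), $W(p,q)+W(q,p)=-\frac12\sigma(a-b)^2\le0$. Each $W(p,\cdot)$ is affine and continuous, and $W(\cdot,q)$ is a polynomial on every segment. Thus $W$ satisfies (A1)–(A4) on $K$.

**Proposition 3.2** *Suppose that $F_2\in\mathcal M(C)$ does not satisfy (L). Then there are a compact convex set $K\subset C$ and a bifunction $F_1$ on $K$ such that*

- (i) *$F_1$ satisfies (A1)–(A4), and each $F_1(x,\cdot)$ is affine and continuous;*
- (ii) *$\operatorname{EP}(F_1+F_2,K)=\emptyset$;*
- (iii) *for every $r>0$, the resolvent of $F_1+F_2$ on $K$ is empty at some point of $K$.*

*Proof* Let $y_n\to y$ violate (L). The vectors $y_n-y$ span an infinite-dimensional space. Otherwise, we could take $k$ in the relative interior of $\overline{\operatorname{conv}}\{y_n\}$. Then $p=\frac12(y+k)$ would also lie in the relative interior, where every finite convex function is relatively continuous.

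Pass to the subsequence of Lemma 3.1, and let $K$ and $W$ be as above. By Lemma 2.7(i), $F_2(y,\cdot)\ge-L$ on $K$ for some $L>0$. Set $F_1=8LW$. Then (i) holds.

Suppose that $p\in\operatorname{EP}(F_1+F_2,K)$ has coordinates $a$. Testing with $y$, whose coordinates are zero, gives
$$4L\sigma(a)^2=-F_1(p,y)\le F_2(p,y)\le-F_2(y,p)\le L.$$
Hence $2a\in\Delta$, that is, $p\in\frac12(y+K)$. Moreover, $F_2(p,\cdot)\ge-F_1(p,\cdot)$ on $K$. The right side is continuous, and both sides vanish at $p$. So the restriction of $F_2(p,\cdot)$ to $K$ is lower semicontinuous at $p$, contrary to the choice of the sequence. This proves (ii).

If $z\in T_rx$ and $z'\in T_rx'$, adding the two inequalities (1.1) and using monotonicity gives
$$\|z-z'\|^2\le\langle z-z',x-x'\rangle. \tag{3.3}$$
If $T_r$ were nonempty throughout $K$, it would therefore be a continuous self-map of $K$. By Schauder's theorem it would have a fixed point, contradicting (ii). $\square$

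We turn to the sufficiency of (L). Condition (L) does not pass to sums in an obvious way, since the point $p$ depends on the summand. We therefore use an auxiliary notion.

**Definition 3.3** A sequence $y_n\to y$ in $C$, with closed convex hull $K$, is a *descent sequence* for $F\in\mathcal M(C)$ if there is $c>0$ such that
$$F'(p;y_n-y)\le-c,\quad\forall n,\ \forall p\in\tfrac12(y+K).$$

The directions here are feasible, since $p+\frac12(y_n-y)\in K$. Every subsequence of a descent sequence is a descent sequence.

**Lemma 3.4** *Let $F,G\in\mathcal M(C)$. If $F$ satisfies (L) and $G$ has no descent sequence, then $F+G$ has no descent sequence.*

*Proof* Suppose that $y_n=y+v_n\to y$ is a descent sequence for $F+G$. Apply (L) to $\{y+\frac12v_n\}$ and pass to the resulting subsequence. With $P=\overline{\operatorname{conv}}\{y+\frac12v_n\}$, we have
$$F'(q;v_n)+G'(q;v_n)\le-c,\quad\forall n,\ \forall q\in P. \tag{3.4}$$
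We also have a point $p\in\frac12(y+P)$ at which $F(p,\cdot)|_P$ is lower semicontinuous. Note that $p+\frac14v_n\in P$. Lemma 2.7(ii), applied on $P$, gives a set $P_0=(1-\delta)u+\delta P$ with $F\le M$ on $P\times P_0$.

Fix $t\in(0,1)$. The convergent sequence
$$(1-t)p+t\Big((1-\delta)u+\delta\big(y+\tfrac12v_n\big)\Big),\quad n\ge1/t,$$
lies in the closed convex set $(1-t)p+tP_0$, and it is not a descent sequence for $G$. By positive homogeneity, there are $n\ge1/t$ and $w\in P_0$ such that
$$G'(\tilde p;v_n)>-t,\quad\text{where }\tilde p=(1-t)p+tw.$$
Put
$$q=\tilde p+\tfrac{1-t}4v_n=(1-t)\big(p+\tfrac14v_n\big)+tw\in P.$$
Both $v_n$ and $-v_n$ are feasible at $q$. Subadditivity and (2.2) give
$$G'(q;v_n)\ge-G'(q;-v_n)\ge G'(\tilde p;v_n)>-t.$$
Next, apply $F'(q;\cdot)$ to the identity $0=(p-q)+\frac14v_n+\frac t{1-t}(w-q)$. By (2.2),
$$0\le-F(p,q)+\tfrac14F'(q;v_n)+\frac{tM}{1-t}.$$
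Inserting these two estimates in (3.4), we obtain
$$-c\ge4F(p,q)-\frac{4tM}{1-t}-t.$$
As $t\downarrow0$, the point $q$ tends to $p$ within $P$. The lower limit of the right side is therefore nonnegative, a contradiction. $\square$

**Proposition 3.5** *Let $C$ be bounded. If $F\in\mathcal M(C)$ has no descent sequence, then $\operatorname{EP}(F,C)\ne\emptyset$.*

*Proof* For $\varepsilon>0$ and a set $O\subset C$ that is open in the intrinsic metric, define
$$Z_\varepsilon(O)=\{x\in C:F'(p;x-p)\le\varepsilon,\ \forall p\in O\}.$$

Step 1. The set $Z_\varepsilon(O)$ is weakly compact.

It is bounded and convex, so it suffices to show that it is norm closed. Let $x_n\in Z_\varepsilon(O)$, $x_n\to x$ and $p_0\in O$. Take $s\in(0,1)$ so small that $p_1=(1-s)p_0+sx\in O$. Let $u$, $\delta$, $M$ and $C_0$ be as in Lemma 2.7(ii).

For $t\in(0,1)$, the sequence $(1-t)p_1+t((1-\delta)u+\delta x_n)$ lies in $(1-t)p_1+tC_0$ and is not a descent sequence. Hence there are an index $n$ and a point $q\in C_0$, both depending on $t$, such that
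$$F'(p;x_n-x)>-t,\quad\text{where }p=(1-t)p_1+tq.$$
Since $|p-p_1|_C\le t$, we have $p\in O$ for small $t$. The definitions of $p$ and $p_1$ give
$$x_n-x=(x_n-p)+\frac{1-s}s(p_0-p)+\frac t{(1-t)s}(q-p).$$
By subadditivity and (2.2),
$$-t<\varepsilon+\frac{1-s}sF(p,p_0)+\frac{tM}{(1-t)s}.$$
Let $t\downarrow0$. Then $p\to p_1$ intrinsically, and (2.1) yields
$$\frac{1-s}sF\big(p_0,p_0+s(x-p_0)\big)\le\varepsilon.$$
Letting $s\downarrow0$, we get $F'(p_0;x-p_0)\le\varepsilon$. Thus $x\in Z_\varepsilon(O)$.

Step 2. The set $Z_\varepsilon(C)$ is nonempty.

In this step, balls, neighborhoods and closures refer to the intrinsic metric. Suppose that $Z_\varepsilon(C)=\emptyset$, and put $O_0=C$.

Assume that $O_j$ is open and $Z_\varepsilon(O_j)=\emptyset$. The set $O_j$ is the union of the open balls of radius at most $2^{-j}$ that it contains, and $Z_\varepsilon$ turns unions into intersections. By Step 1, finitely many of these balls have a union $O_{j+1}\subset O_j$ with $Z_\varepsilon(O_{j+1})=\emptyset$. Let $S_j$ be the finite set of their centers.

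For $i\ge j$, the set $S_i$ lies in $O_{j+1}$, and hence within $2^{-j}$ of $S_j$. So $\bigcup_jS_j$ is totally bounded, and its closed convex hull $K$ is intrinsically compact. Lemma 2.6(i) gives $x\in\operatorname{EP}(F,K)$. For every $p\in K$, (2.1) implies
$$\limsup_{|p'-p|_C\to0}F(p',x)\le-F(x,p)\le0.$$
Thus $F(\cdot,x)\le\varepsilon$ on a neighborhood of $K$. Since $K$ is compact, this neighborhood contains $O_{j+1}$ for large $j$. By (2.2), $x\in Z_\varepsilon(O_{j+1})$, a contradiction.

Step 3. The problem has a solution.

The nonempty weakly compact sets $Z_\varepsilon(C)$ are nested, so they have a common point. By Lemma 2.5, it belongs to $\operatorname{EP}(F,C)$. $\square$

**Theorem 3.6** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F_1,\dots,F_m\in\mathcal M(C)$ satisfy (L), and put $F=F_1+\dots+F_m$. Then*

- (i) *$F$ has resolvents on $C$;*
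- (ii) *each $T_r$ is single-valued and firmly nonexpansive;*
- (iii) *$\operatorname{Fix}(T_r)=\operatorname{EP}(F,C)$, and this set is closed and convex;*
- (iv) *$\operatorname{EP}(F,C)\neq\emptyset$ if $C$ is bounded.*

*Proof* The zero bifunction has no descent sequence. By $m$ applications of Lemma 3.4, neither has $F$. So (iv) follows from Proposition 3.5.

Fix $x\in H$, $r>0$ and $a\in C$, and set
$$G(z,y)=F(z,y)+\frac1r\langle y-z,z-x\rangle,\qquad C_R=\{z\in C:\|z-a\|\le R\}.$$
The added term satisfies (A1)–(A4). Hence (iv) gives $z_R\in\operatorname{EP}(G,C_R)$ for every $R>0$.

By Lemma 2.7(i), $F(a,\cdot)\ge-L$ on $C_1$ for some $L>0$. For $\|z-a\|\ge1$, monotonicity and convexity then give $F(z,a)\le-F(a,z)\le L\|z-a\|$. Consequently,
$$G(z,a)\le\|z-a\|\Big(L+\frac{\|a-x\|-\|z-a\|}r\Big).$$
Since $G(z_R,a)\ge0$, we have $\|z_R-a\|<R$ for large $R$. Then $z_R$ is a local, hence global, minimizer of the convex function $G(z_R,\cdot)$ on $C$. This means $z_R\in T_rx$, and (i) is proved.

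Assertion (ii) is (3.3). The equality in (iii) follows from (1.1), and the fixed point set of a nonexpansive mapping on $H$ is closed and convex. $\square$

**Theorem 3.7** *For $F_2\in\mathcal M(C)$, the following are equivalent.*

- (a) *For every closed convex $D\subset C$ and every $F_1$ satisfying (A1)–(A4) on $D$, the sum $F_1+F_2$ has resolvents on $D$.*
- (b) *For every compact convex $K\subset C$ and every $F_1$ satisfying (A1)–(A4) on $K$, we have $\operatorname{EP}(F_1+F_2,K)\neq\emptyset$.*
- (c) *$F_2$ satisfies (L).*

*The members of $\mathcal M(C)$ with these properties form a convex cone.*

*Proof* By Remark 2.3 and Theorem 3.6, applied on $D$ or $K$, (c) implies (a) and (b). By Proposition 3.2, each of (a) and (b) implies (c). Condition (L) is preserved by nonnegative multiples. A sum of two members satisfying (L) satisfies (a), by Theorem 3.6 with $m=3$. $\square$

Condition (b) involves only norm compact sets. This is what allows us to dispense with the weak topology.

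**Corollary 3.8** *Let $F_1$ satisfy (A1)–(A4) on $C$. Let $F_2$ satisfy (A1) and (A2), be convex in the second variable and be norm upper semicontinuous in the first. Then all conclusions of Theorem 3.6 hold for $F_1+F_2$. No coercivity condition is needed.*

*Proof* By Remark 2.3, $F_2\in\mathcal M(C)$. By the same remark, its sum with any bifunction satisfying (A1)–(A4) on a compact convex $K\subset C$ satisfies (2.1) for norm convergent sequences in $K$. Lemma 2.6(ii) shows that $F_2$ has property (b). Hence it satisfies (L), and Theorem 3.6 applies. $\square$

For affine data, on the other hand, the lower semicontinuity in (A4) cannot be weakened at all.

**Corollary 3.9** *Let $F_2(x,y)=\alpha(x,y-x)+\ell(y-x)$ be monotone, where $\alpha$ is bilinear and $\ell$ is linear on $\operatorname{span}C$. Assume that $\alpha$ and $\ell$ are bounded on bounded subsets of $C\times C$ and $C$, respectively. Then $F_2$ has property (a) of Theorem 3.7 if and only if it satisfies (A4).*

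*Proof* Each $F_2(\cdot,y)$ is continuous along intrinsically convergent sequences, so $F_2\in\mathcal M(C)$. It remains to show that (L) fails when (A4) does.

If (A4) fails, there are $x\in C$, $c>0$ and $y_n=y+v_n\to y$ with $\alpha(x,v_n)+\ell(v_n)\le-2c$ for all $n$. Every point in the closed convex hull of $z_n=(1-t)x+ty_n$ has the form $p=x+t(k-x)$, with $k\in\overline{\operatorname{conv}}\{y_n\}$. For a sufficiently small $t>0$, the boundedness of $\alpha$ gives $\alpha(p,v_n)+\ell(v_n)\le-c$ for all such $p$ and all $n$.

For any subsequence of $\{z_n\}$ and any point $p$ allowed in (L), the points $p+\frac t2v_n$ lie in the corresponding hull and tend to $p$. But $F_2(p,p+\frac t2v_n)\le-\frac{tc}2$. So (L) fails. $\square$

In the next two examples, $H=\ell^2$ and $C=\{(2^{-n}a_n)_n:a\in\Delta\}$. We identify this compact convex set with $\Delta$, keeping the inner product of $H$. Norm convergence in $C$ is coordinatewise convergence, and intrinsic convergence implies convergence in $\ell^1$. The unit vectors $e_n\in\Delta$ tend to $0$ in the norm of $H$.

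The first example shows that it is not enough for each summand to have resolvents, even on all subsets.

**Example 3.10** *Let*
$$F_1(a,b)=U(a,b-a),\qquad F_2(a,b)=U(b-a,a)-\sigma(b-a).$$
*Both belong to $\mathcal M(C)$ and have resolvents on every closed convex subset of $C$. For their sum, $T_r0=\emptyset$ for every $r>0$, and $\operatorname{MEP}(F_1,F_2)$ is nonempty but not closed.*

*Proof* The bifunction $F_1$ is (3.2), so it satisfies (A1)–(A4). By (3.1), $F_2$ is monotone. It is also affine in $b$ and jointly $\ell^1$-continuous, so $F_2\in\mathcal M(C)$.

Fix a closed convex $D\subset C$, $x\in H$ and $r>0$. Choose increasing polytopes $D_j\subset D$ whose union is $\ell^1$-dense in $D$. By Lemma 2.6(i), the resolvent inequality (1.1) for $F_2$ has a solution $a^j$ on $D_j$. Passing to a subsequence, assume that $a^j\to a\in D$ and $\sigma(a^j)\to s$. By (3.1),
$$F_2(a^j,b)=U(b,a^j)-\tfrac12\sigma(a^j)^2-\sigma(b)+\sigma(a^j).$$
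In the limit we obtain
$$U(b,a)-\tfrac12s^2-\sigma(b)+s+\tfrac1r\langle b-a,a-x\rangle\ge0. \tag{3.5}$$
This holds for $b\in\bigcup_jD_j$, and then for all $b\in D$ by $\ell^1$-continuity. Now take $b=a^j$. Since
$$U(a^j,a)=\sigma(a^j)\sigma(a)-U(a,a^j)\to s\sigma(a)-\tfrac12\sigma(a)^2,$$
inequality (3.5) gives $-\frac12(s-\sigma(a))^2\ge0$. Thus $s=\sigma(a)$, and (3.5) says that $a$ belongs to the resolvent of $F_2$ on $D$ at $x$.

For the sum, (3.1) gives
$$(F_1+F_2)(a,b)=(\sigma(a)-1)(\sigma(b)-\sigma(a)).$$
Hence $\operatorname{MEP}(F_1,F_2)=\{a:\sigma(a)=1\}$, which contains every $e_n$ but not $0$. If $a\in T_r0$, testing with $e_n$ and letting $n\to\infty$ gives
$$-(1-\sigma(a))^2-\tfrac1r\|a\|^2\ge0.$$
This requires both $\sigma(a)=1$ and $a=0$, which is impossible. $\square$

The second example shows that the cone in Theorem 3.7 can be strictly larger than the class of sums in Corollary 3.8.

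**Example 3.11** *Let $h_m(a)=\max\{0,1-\sum_{n<m}2^na_n\}$ and*
$$F(a,b)=\sum_m\big(a_mh_m(b)-b_mh_m(a)\big).$$
*Then $F\in\mathcal M(C)$ satisfies (L), but $F$ is not a sum of two bifunctions as in Corollary 3.8.*

*Proof* Each $h_m$ is convex and continuous, with values in $[0,1]$. So $F$ is skew-symmetric, convex in $b$ and $\ell^1$-continuous in $a$. Thus $F\in\mathcal M(C)$.

Let $K\subset C$ be compact and convex, and let $y\in K$. For every $p$, the function $b\mapsto\sum_mp_mh_m(b)$ is continuous. If some $k\in K$ satisfies $\sum_n2^nk_n>2$, take $p=\frac12(y+k)$. Then $h_m(p)=0$ for large $m$, and $F(p,\cdot)$ is continuous. Otherwise, $\sum_{m>N}b_m\le2^{-N}$ for all $b\in K$ and all $N$, and every $F(p,\cdot)$ is continuous on $K$ by uniform convergence. This proves (L).

Finally, $F(e_n,0)=1$ and $e_n\to0$. By Remark 2.3, any sum $G$ as in Corollary 3.8 satisfies $\limsup_nG(e_n,0)\le0$. $\square$

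**Remark 3.12** Theorem 3.7 is a statement about the class $\mathcal M(C)$ and about all closed convex subsets. We do not decide whether (2.1) can be replaced by (A2) alone. Nor do we characterize the possible $F_2$ when only the set $C$ itself is tested.

## 4 Application in the split feasibility problem

Theorem 3.6 provides the properties of $T_r$ that viscosity methods use. We record one consequence, which relies on the following theorem of Yamada.

**Lemma 4.1** ([17]) *Let $S:H\to H$ be nonexpansive with $\operatorname{Fix}(S)\ne\emptyset$. Let $\Phi$ be $L$-Lipschitz and $\nu$-strongly monotone on $S(H)$, and let $0<\rho<2\nu/L^2$. Suppose that $\tau_n\in(0,1]$, $\tau_n\to0$, $\sum_n\tau_n=\infty$ and $(\tau_n-\tau_{n+1})/\tau_{n+1}^2\to0$. Then the iteration $x_{n+1}=Sx_n-\rho\tau_{n+1}\Phi(Sx_n)$ converges strongly to the unique $x^*\in\operatorname{Fix}(S)$ such that $\langle\Phi x^*,x-x^*\rangle\ge0$ for all $x\in\operatorname{Fix}(S)$.*

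**Theorem 4.2** *Let $F_1,F_2\in\mathcal M(C)$ satisfy (L), and let $T_r$ be the resolvent of their sum. Assume that $A\neq0$ and $\Omega=\Gamma\cap\operatorname{MEP}(F_1,F_2)\ne\emptyset$. Let $B$ be $\kappa$-Lipschitz and $\eta$-strongly monotone on $H$, and let $g:C\to H$ be a $\beta$-contraction. Choose $\mu,\gamma>0$ with $\gamma\beta<\mu\eta$, and let*
$$0<\lambda<\frac2{\|A\|^2},\qquad0<\rho<\frac{2(\mu\eta-\gamma\beta)}{(\mu\kappa+\gamma\beta)^2},\qquad\varepsilon_n=\frac\rho{\sqrt{n+1}}.$$
*For any $x_0\in H$, define*
$$y_n=T_rP_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big),\qquad x_{n+1}=\varepsilon_n\gamma g(y_n)+(I-\varepsilon_n\mu B)y_n.$$
*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ such that*
$$\langle(\gamma g-\mu B)x^*,x-x^*\rangle\le0,\quad\forall x\in\Omega.$$

*Proof* By Theorem 3.6, $T_r$ is firmly nonexpansive on $H$, with fixed point set $\operatorname{MEP}(F_1,F_2)$. The mapping $P_C(I-\lambda A^*(I-P_Q)A)$ is averaged, with fixed point set $\Gamma$ [18]. When averaged mappings have a common fixed point, the fixed points of their composition are exactly their common fixed points [18]. So the composition $S$ is nonexpansive, maps $H$ into $C$, and satisfies $\operatorname{Fix}(S)=\Omega$. Apply Lemma 4.1 with $\Phi=\mu B-\gamma g$, $L=\mu\kappa+\gamma\beta$, $\nu=\mu\eta-\gamma\beta$ and $\tau_n=n^{-1/2}$. $\square$

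**Remark 4.3** Condition (L) cannot be omitted from Theorem 4.2. Take Example 3.10 with $Q=H_2$, $B=I$ and $g=0$. Then $\Omega\ne\emptyset$, but the iteration is undefined from $x_0=0$. The point $x^*$ does not exist either, because $\Omega$ has no element of least norm.

**Remark 4.4** We keep $\lambda$ fixed. In [4, Theorem 3.4] the steps $\lambda_n$ tend to zero with no stated relation to $\varepsilon_n$, and some relation is needed. Let $H=H_2=C=\mathbb R$, $Q=\{0\}$, $A=B=I$, $F_1=F_2=0$, $\mu=\gamma=1$ and $g\equiv1$. With regularization parameters $\alpha_n\to0$, the implicit scheme of [4] gives
$$x_n=\frac{\varepsilon_n}{\varepsilon_n+(1-\varepsilon_n)\lambda_n(1+\alpha_n)}.$$
For $\varepsilon_n=\sqrt{\lambda_n}$ this tends to $1$, whereas $\Omega=\{0\}$.
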